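# Pure Transformers with Moderate Weights are Message Passers on Homomorphism-Invariant Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard Transformer on the node and edge tokens of a graph (TokenGT) can simulate message passing. We prove a converse for every graph property that is invariant under homomorphic equivalence, a class that includes reachability, bounded distance, clique containment and colorability. If an $L$-layer softmax Transformer with weight norms $n^{o(1)}$ and at most $n^{1+o(1)}$ extra tokens computes such a property on $n$-node graphs, then $L$ rounds of message passing without identifiers compute it on all graphs. In the other direction, $r$ rounds can always be replaced by $r+2$ Transformer layers. The lower bound is unconditional. It allows any width, exact real arithmetic, and any node identifiers chosen independently of the graph. In this regime, deciding whether two nodes are within distance $k$ takes $k/2+O(1)$ layers, and a fixed subgraph can be detected in constant depth if and only if it is a forest.

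## 1 Introduction

Kim et al. [16] proposed to give an unmodified Transformer one token for each node and edge of a graph, with incidence encoded by node identifiers. They proved that this model, TokenGT, is at least as expressive as message-passing graph neural networks (GNNs). The next question is what global attention gains over message passing.

There are good reasons to expect a large gain. Identifiers make a network universal on graphs of bounded size [1]. Attention can double pointers, and so follow $k$ of them in $O(\log k)$ layers [28]. With enough width or padding, logarithmic depth also suffices for shortest paths and reachability [20, 26]. Little is known in the other direction. For node and edge tokens, Sanford et al. [26] prove an unconditional lower bound for one layer and a conditional one for more layers, and they leave open the depth that shortest paths require at small width. Lower bounds for deep encoders that restrict only their size would imply breakthroughs in circuit complexity [4].

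We leave the width unrestricted and bound the norms of the weights by $n^{o(1)}$. This permits sharp attention, which needs logits of size only $O(\log n)$. In this regime we determine, up to an additive two, the depth needed for *every* homomorphism-invariant property $f$:

$$\mathrm{rounds}(f)\;\le\;\mathrm{layers}(f)\;\le\;\mathrm{rounds}(f)+2 .$$

Here $\mathrm{rounds}(f)$ is the least number of message-passing rounds that compute $f$, and $\mathrm{layers}(f)$ is the least number of Transformer layers. Either may be infinite. The class contains all Boolean combinations of conjunctive queries and of Datalog queries without inequality or negation. On all of these, global attention, identifiers, unlimited width and almost linearly many pause tokens together do not save a single layer.

The proof plants a small pattern in a random graph and tracks which planted edges each token depends on. The main difficulty is that one layer compares quadratically many pairs of tokens, which is enough work to solve our hard instances. The argument therefore has to count tokens rather than operations.

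## 2 Tokenized Graph Transformers with Moderate Weights

Graphs are finite, nonempty and simple. Nodes have labels from a fixed finite alphabet. The two orientations of an edge also have labels from a fixed finite alphabet, related by a fixed involution. This covers undirected and oriented graphs. A *property* is an isomorphism-invariant function from graphs to $\{-1,+1\}$.

**Tokens.** A model for graphs on the node set $[n]$ has $N\ge n$ *permanent slots*: one for each node, one called `[graph]`, and any number of pause slots. It also has an *edge slot* for each ordered pair of distinct nodes. Permanent slots are always *active*, and an edge slot is active when its pair is an edge. The tokens are the active slots.

**Identifiers.** The initial vector $z_t\in\mathbb R^d$ of a token is an arbitrary function of its slot $t$ and its label, if it has one. This includes the embeddings $[\mathbf X_{(u,v)},\mathbf P_u,\mathbf P_v,\mathbf E]$ of [16] for any identifiers $\mathbf P$ chosen independently of the graph, such as orthogonal random features. The dimension $d$ is arbitrary.

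**Layers.** A layer with $H$ heads updates every token by

$$o_t^h=\sum_{u}\alpha^h_{tu}V_h(z_u),\qquad \alpha^h_{t\cdot}=\operatorname{softmax}_u\big(s_h(z_t,z_u)+b^h_{tu}\big),\qquad z_t\leftarrow\Phi(z_t,o_t^1,\dots,o_t^H),$$

where $u$ ranges over the tokens. The biases $b^h_{tu}$ are arbitrary real numbers attached to pairs of slots. Each layer has its own maps and biases. After $L\ge1$ layers, a prediction head maps the vector of `[graph]` to a real output.

**Definition 1.** A model has *gain* at most $\Lambda\ge2$ if $H\le\Lambda$, all values satisfy $\|V_h(z)\|\le\Lambda$, and $V_h$, $s_h$, $\Phi$ and the prediction head are $\Lambda$-Lipschitz in each argument in the Euclidean norm.

A *moderate family* with $L$ layers gives, for infinitely many $n$, a distribution over $L$-layer models with $\Lambda=n^{o(1)}$ and $N=n^{1+o(1)}$. It *computes* $f$ if, for each of these $n$ and each graph $G$ on $[n]$, we have $f(G)\cdot\text{output}\ge1$ with probability at least $2/3$.

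**Standard Transformers.** Consider the usual architecture, with residual connections, Lipschitz activations and layer normalization. Suppose that the operator norms of its matrices, the norms of its bias vectors and embeddings, its number of heads, and the inverse of the stabilizing constant in layer normalization are all $n^{o(1)}$. At fixed depth, all hidden vectors then lie in a ball of radius $n^{o(1)}$. Composing each map with the projection onto this ball leaves the function unchanged and gives gain $n^{o(1)}$, whatever the width.

## 3 Theoretical Analysis

### 3.1 Preliminary: Homomorphisms and Message Passing

We write $A\to G$, and say that $A$ *maps to* $G$, if some map from the nodes of $A$ to those of $G$ preserves edges and all labels. Two graphs are *equivalent*, written $G\equiv G'$, if each maps to the other. Disjoint union is denoted by $\sqcup$.

**Definition 2.** A property $f$ is *homomorphism-invariant* if $f(G)=f(G')$ whenever $G\equiv G'$.

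A *core* is a graph whose endomorphisms are all automorphisms. For each $k$, there are finitely many core trees of diameter at most $k$ up to isomorphism (Appendix A.1). Let $U_k(G)$ be the disjoint union of those that map to $G$. This forest records exactly which trees of diameter at most $k$ map to $G$.

Color refinement starts with $c^0(v)$ equal to the label of $v$. The color $c^{j+1}(v)$ consists of $c^j(v)$ and the multiset of pairs $(\text{label of }(v,w),\,c^j(w))$ over the neighbors $w$ of $v$.

**Definition 3.** A property $f$ is computed by *$r$ rounds of message passing* if $f(G)$ is determined by the multiset of colors $c^r(v)$ in $G$.

This covers every $r$-layer message-passing GNN without identifiers, with arbitrary aggregation, arbitrary weights and a final readout [9, 31]. Let $\mathrm{rounds}(f)$ be the least such $r$. Let $\mathrm{layers}(f)$ be the least $L$ for which a moderate family with $L$ layers computes $f$.

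### 3.2 Can Self-Attention Skip a Hop?

We first explain the result informally. Pointer doubling works because each edge has one continuation, so its token can store the resulting path of length two. A graph with $n$ edges and typical degree $\Delta=n^\delta$ has about $n\Delta$ such paths, far more than there are tokens.

A wide token could hold many paths, but moderate weights prevent the model from using them. Attention can be approximated by sampling $n^{o(1)}$ tokens. After this replacement, the switching lemma shows that each token is sensitive to only $n^{o(1)}$ edges of a random graph.

Now plant an edge at a random position. Only $n^{o(1)}$ tokens notice it. Plant a second edge next to the first. Each of those tokens notices the second edge with probability about $1/\Delta$, so no token notices both. A planted triangle is therefore never assembled. A planted path between two fixed nodes can be assembled from its ends, where many tokens are watching, but only by one edge per layer from each end.

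One obstacle remains. A token might ignore two edges separately and still react to them together, because one key can hide another from its attention. We handle this by tracking the top $R$ keys of each head, where $R$ exceeds the number of keys affected by the randomly placed edges.

### 3.3 Pure Transformers are Message Passers

All proofs are in Appendix A. We write *w.h.p.* for "with probability $1-o(1)$". Two jointly distributed random graphs on $[n]$ are *$L$-indistinguishable* if, for every moderate family with $L$ layers, a model drawn from the family gives them outputs that w.h.p. differ by at most $1$.

The main lemma hides a copy of a graph $A$ in three ways.

**Lemma 1.** *Fix $L\ge1$ and graphs $A$ and $C$. In each case below there are random graphs $G_0,G_1$ such that both map to $A$, $G_1$ contains $A$ as a subgraph, and $C\sqcup G_0$ and $C\sqcup G_1$ are $L$-indistinguishable.*

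*(a) If $A$ is connected with diameter greater than $3^L$, we can require that every component of $G_0$ is isomorphic to a proper subgraph of $A$.*

*(b) For any $A$ and any fixed $g\ge3$, we can require that $G_0$ has no cycle of length at most $g$.*

*(c) If $A$ is a core tree with diameter greater than $2L$, we can require that w.h.p. $A$ does not map to $G_0$.*

The three cases show in turn that a computable property is local, that it depends only on trees, and that these trees are shallow.

**Theorem 1.** *If a moderate family with $L$ layers computes a homomorphism-invariant property $f$, then $f(G)=f(U_{2L}(G))$ for every graph $G$.*

The same forests characterize message passing, and TokenGT can compute them.

**Theorem 2.** *A homomorphism-invariant property $f$ is computed by $r$ rounds of message passing if and only if $f(G)=f(U_{2r}(G))$ for every $G$. In that case, for every $n$, a standard TokenGT with $r+2$ layers computes $f$ for every choice of orthonormal identifiers. It has no pause tokens, $O(1)$ heads, and matrices of operator norm $O(\log n)$.*

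**Corollary 1.** *For every homomorphism-invariant property $f$,*

$$\mathrm{rounds}(f)\le\mathrm{layers}(f)\le\mathrm{rounds}(f)+2 .$$

*Moreover, if $L<\mathrm{rounds}(f)$, there is $\varepsilon>0$ such that, for all large $n$, no distribution over $L$-layer models with $\Lambda\le n^\varepsilon$ and $N\le n^{1+\varepsilon}$ computes $f$.*

**Corollary 2.** *The following hold for moderate families.*

1. *Deciding whether some node labeled "source" is within distance $k$ of some node labeled "target" requires $\lceil k/2\rceil$ layers, and $\lceil k/2\rceil+2$ layers suffice.*
2. *No fixed depth suffices for source–target connectivity, or for $c$-colorability with any $c\ge2$.*
3. *Containing a fixed graph $A$ as a subgraph can be decided at some fixed depth if and only if $A$ is a forest.*

Neither resource bound in Definition 1 can be dropped. Suppose each pair of a slot and a label has its own basis vector. Uniform attention then sends distinct graphs to vectors at distance $\Omega(n^{-2})$, so by Lipschitz extension one layer of gain $O(n^2)$ computes every property. If instead there is a pause token for each triple of nodes, two layers of constant gain detect triangles: each triple reads its three edge slots, and `[graph]` takes a disjunction.

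## 4 Related Work

**Expressive Power of Graph Transformers.** Kim et al. [16] and Müller and Morris [21] simulate the Weisfeiler–Leman hierarchy by pure Transformers. Sanford et al. [26, 28] relate Transformers to massively parallel computation. They obtain logarithmic depth for shortest paths at width roughly the square root of the input length, and logarithmic lower bounds under the one-cycle versus two-cycles conjecture. Their model bounds the width and allows arbitrary tokenwise maps, so it is incomparable with ours. Bechler-Speicher et al. [3] give lower bounds for models with one token per node, including a conditional $\Omega(\log k)$ depth bound for closed walks. To our knowledge, no earlier result determines the Transformer depth of all homomorphism-invariant properties, or gives a depth lower bound linear in the distance for node and edge tokens.

**Unconditional Lower Bounds.** Hahn [11] applied restrictions to hard attention, and Hao et al. [13] placed hard attention in $\mathrm{AC}^0$. The sensitivity bounds of Hahn and Rofin [12] for softmax attention depend exponentially on the key–query norms after the first layer. Chen et al. [4] prove lower bounds for deep decoders using the causal mask. Sanford et al. [27] conjectured that deep encoders cannot efficiently solve a problem about triples of tokens.

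We take from Rossman [23] and Li et al. [17] the strategy of planting a pattern and bounding the part of it on which each gate depends. Their size bounds cannot be applied directly, since the circuits that simulate our models are large enough to detect any fixed pattern. Layered instances like those in Lemma 1(c) appear in the streaming lower bounds of Guruswami and Onak [10]. Our sampling step combines Maurey's empirical method with the Gumbel-max trick. Norm-based estimates for attention appear in [7].

**Homomorphisms and Trees.** Homomorphism counts from trees characterize color refinement [5, 6]. Rossman proved the finite homomorphism preservation theorem [24] and connected it to circuit lower bounds [25]. Theorem 1 is a result of this kind for Transformers. Wałęga and Cuenca Grau [30] prove preservation theorems for GNNs that are close in spirit to the first part of Theorem 2, and Soeteman et al. [29] study what identifiers add to local GNNs. The random graphs of large girth in Lemma 1(b) follow the sparse incomparability construction, as in [8]. For linear-time algorithms, analogues of Corollary 2(3) for conjunctive queries are known under fine-grained hypotheses [19].

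## 5 Conclusion

With moderate weights and almost linearly many extra tokens, pure Transformers and message-passing GNNs compute the same homomorphism-invariant properties, at depths that differ by at most two.

The result has limits. It is asymptotic, and the depth is fixed as $n$ grows. The instances in Lemma 1(b) and (c) are sparse but have nodes of large degree, and on graphs of bounded degree identifiers and pointer doubling do help. Identifiers computed from the graph, such as Laplacian eigenvectors, are not covered. Neither are arbitrary polynomial weights, which the construction in [16] uses to turn averages into sums.

Two natural next steps are to find the corresponding theorem for hyperedge tokens, and to determine how the required depth falls as the number of pause tokens grows from $n$ to $n^3$.

## A Appendix: Proofs

### A.1 Extended Preliminary (Cont. from Section 3.1)

Logarithms are natural. Constants may depend on $L$ and on the fixed graphs. All estimates are uniform over the models that obey the given bounds on $\Lambda$ and $N$.

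Every graph retracts onto a core, and equivalent cores are isomorphic [15]. Hence $\to$ is a partial order on cores, and the core of a tree is a subtree. If we root a core tree, no node has two identical child branches, since one could be folded onto the other. Induction on the depth shows that there are finitely many core trees of each diameter. The same argument shows that there are finitely many rooted trees of each depth up to root-preserving equivalence.

We use two facts about cycles. A connected graph with all nodes within distance $r$ of one node is either a tree or has a cycle of length at most $2r+1$, as a breadth-first search shows. In particular, this holds for graphs of diameter at most $r$.

Circuits have NOT gates and AND and OR gates of unbounded fan-in. We use the following standard consequence of the switching lemma ([14, 18]; see [22, Section 4.5]).

**Restriction lemma.** *There is an absolute constant $c\ge2$ with the following property. Take a circuit with at most $Z\ge2$ gates and depth at most $\kappa$, and let $0<\eta\le1/2$. Independently leave each variable free with probability $p=(c\log(Z/\eta))^{-\kappa}$, and otherwise fix it to a uniform bit. With probability at least $1-\eta$, the restricted function has a decision tree of depth at most $\tau=c\log(1/\eta)$.*

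### A.2 Proof of Lemma 1 (Section 3.3)

We first replace the Transformer by a discrete network and bound its sensitivity. We then develop a general planting argument and apply it to the three cases.

#### A.2.1 From attention to selection

**Definition 4.** A *selection network* with $K$ heads gives every slot $t$ a *state* $\sigma_t^\ell$ at each layer $0\le\ell\le L$. An inactive slot always has the state $(t,\bot)$. An active slot starts in the state $(t,\text{label})$, with a dummy label if it has none.

For each layer, head and possible active state $\sigma$, the network specifies a strict total order on all possible states of that layer, with inactive states last. An active slot is updated by

$$\sigma_t^{\ell+1}=(\sigma_t^\ell,w_1,\dots,w_K),$$

where $w_j$ is the first of the current states $\sigma_u^\ell$ in the order specified by $\ell$, $j$ and $\sigma_t^\ell$. The output is a real function of the final state of `[graph]`.

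A state determines its slot. If $K=n^{o(1)}$, a state can be encoded with $O((K+1)^L\log n)=n^{o(1)}$ bits.

**Lemma 2.** *For each model in a moderate family there is a random selection network with $K=n^{o(1)}$ whose output, on each fixed graph, is w.h.p. within $1/2$ of the output of the model.*

*Proof.* Put $\theta=(12\Lambda^4)^{-L}/(2\Lambda)$ and $K_0=\lceil32\Lambda^2\theta^{-2}\log n\rceil$. Replace each attention head $h$ by selection heads $(h,i)$ for $i\le K_0$.

We decode active states into vectors recursively. At layer $0$, let $\hat z(\sigma)$ be the input embedding. The state $(\sigma,(w_{h,i}))$ is decoded as

$$\Phi(\hat z(\sigma),\hat o^1,\dots,\hat o^H),\qquad\text{where}\quad \hat o^h=\frac1{K_0}\sum_iV_h(\hat z(w_{h,i})).$$

Draw independent standard Gumbel variables $\gamma_{\ell,h,i,t,u}$. For a state $\sigma$ of slot $t$, head $(h,i)$ orders the active states $\sigma'$ by decreasing value of

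$$s_h(\hat z(\sigma),\hat z(\sigma'))+b^h_{tu}+\gamma_{\ell,h,i,t,u},$$

where $u$ is the slot of $\sigma'$. Ties are broken by a fixed rule. The output is the prediction head applied to the decoded final state.

Fix a graph and condition on the Gumbel variables of earlier layers. By the Gumbel-max identity, the $K_0$ selected tokens are independent samples from the attention distribution computed on the decoded vectors. The expected distance of $\hat o^h$ from its mean is at most $\Lambda/\sqrt{K_0}\le\theta/2$. Changing one sample moves $\hat o^h$ by at most $2\Lambda/K_0$. By McDiarmid's inequality, the distance exceeds $\theta$ with probability at most $\exp(-K_0\theta^2/(8\Lambda^2))\le n^{-4}$. Hence w.h.p. it is at most $\theta$ for all tokens, heads and layers.

Let $\epsilon_\ell$ be the largest distance between a decoded vector and the true vector at layer $\ell$, so $\epsilon_0=0$. The logits differ by at most $2\Lambda\epsilon_\ell$. Since $\|\operatorname{softmax}(a)-\operatorname{softmax}(a')\|_1\le2\|a-a'\|_\infty$, the exact attention outputs on the two sets of vectors differ by at most $5\Lambda^2\epsilon_\ell$. Therefore

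$$\epsilon_{\ell+1}\le\Lambda\epsilon_\ell+\Lambda^2(5\Lambda^2\epsilon_\ell+\theta)\le6\Lambda^4(\epsilon_\ell+\theta).$$

Thus $\epsilon_L\le(12\Lambda^4)^L\theta$, and the outputs differ by at most $\Lambda\epsilon_L\le1/2$. ∎

From now on we fix a selection network with $K=n^{o(1)}$. We will show that its outputs on the two graphs of Lemma 1 are w.h.p. equal, uniformly over such networks. Averaging over the network and applying Lemma 2 to both graphs then proves indistinguishability.

#### A.2.2 Views have low sensitivity

For $\ell<L$ and $1\le R\le n$, the *$R$-view* $W_t^\ell$ of an active slot consists of $\sigma_t^\ell$ and, for each head, the ordered list of the first $R$ current states. The view of an inactive slot is its state. The $1$-view at layer $\ell$ is thus the state at layer $\ell+1$. Larger views are used only in the analysis.

A *background* is a random graph $G(x)$ on $[n]$ of the following form. There are polynomially many independent bits $x_i$, called *seeds*, with $\Pr[x_i=1]=q_i\le1/2$. The labels of nodes and of potential edges are fixed. The presence of each edge is computed from $x$ by a circuit of constant depth and polynomial size. Finally, w.h.p. $G(x)$ has $O(n)$ edges.

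For a function $W$ of $x$, let $\mu(W,x)$ be the sum of $q_i$ over the seeds such that $x_i=0$ and turning $x_i$ on changes $W$.

**Lemma 3.** *For each background and each $R=n^{o(1)}$ there is $\beta_R=n^{o(1)}$, with $\beta_R\ge1$, such that the following holds for every fixed set $F$ of potential edges. With probability at least $1-1/n$, every $R$-view $W$ on the input $G(x)\cup F$ satisfies $\mu(W,x)\le\beta_R$.*

*Proof.* An active slot has a given view exactly when it has the given state, every listed state is present, and in each head every unlisted slot has a state ranked after the last entry. This is an AND of ORs of events $\sigma_u^\ell=\sigma'$. There are $2^{n^{o(1)}}$ possible states and views. By induction on $\ell$, each of the $n^{o(1)}$ bits encoding a view is therefore computed from $x$ by a circuit of constant depth and size $2^{n^{o(1)}}$.

Let $w$ be one such bit. The restriction lemma with $\eta=n^{-4}$ gives $p=n^{-o(1)}$ and $\tau=O(\log n)$. Write $x_i=\zeta_i\xi_i$, where $\zeta_i$ is $1$ with probability $2q_i$, $\xi_i$ is a uniform bit, and all are independent. Condition on $\zeta$ and regard $w$ as a function of $\xi$. Declare each coordinate free with probability $p$, and fix the others to their values in $\xi$. Except with probability $\eta$, the restricted function has decision-tree depth at most $\tau$. In that case it is sensitive to at most $\tau$ free coordinates at $\xi$.

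Now condition on $x$ instead. Each seed counted in $\mu(w,x)$ is free and has $\zeta_i=1$ with probability $pq_i/(1-q_i)\ge pq_i$, independently of the others. Such a seed is a sensitive free coordinate. If $\mu(w,x)\ge4\tau/p$, the expected number of these is at least $4\tau\ge4$. By Chebyshev's inequality, their number then exceeds $\tau$ with probability at least $1/2$. Hence

$$\Pr[\mu(w,x)\ge4\tau/p]\le2\eta .$$

Take a union bound over the $n^{2+o(1)}$ bits of all views. The claim follows because $\mu(W,x)$ is at most the sum of $\mu(w,x)$ over the bits of $W$. ∎

#### A.2.3 Planting

A *planting scheme* consists of a background, a set $E$ of edges of $A$, a constant $0<\delta\le1/2$, and disjoint *classes* $V_a\subseteq[n]$, one for each node $a$ of $A$. Nodes in $V_a$ have the label of $a$. For each edge $(a,b)$ of $A$, potential edges from $V_a$ to $V_b$ have its label. Choose $\varphi(a)\in V_a$ uniformly, independently of each other and of $x$. For $y\subseteq E$, put

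$$G[y]=G(x)\cup\varphi(y).$$

We write $V(y)$ for the set of endpoints of $y$ in $A$.

For fixed $x$ and $\varphi$, states and views are functions of $y$. The *support* $S_t^\ell\subseteq E$ is the set of edges on which $\sigma_t^\ell(y)$ depends. At layer $0$, each support has at most one edge.

**Definition 5.** For $S,Q\subseteq E$, a slot $t$ *sees $S$ over $Q$* if $W_t^\ell(y)\ne W_t^\ell(y\cap Q)$ for some $\ell<L$ and some $y\subseteq Q\cup S$.

We identify an edge with the set containing only that edge. The following facts are immediate, the last by adding the edges one at a time.

- **(F1)** If $\ell<L$ and $S_t^\ell\neq\emptyset$, then $t$ sees $S_t^\ell$ over $\emptyset$.
- **(F2)** Suppose $t$ sees $S$ over $Q$. Then it sees every superset of $S$ over $Q$. It also sees $S$ over every $Q'\supseteq Q$ that is disjoint from $S$.
- **(F3)** If $t$ sees $\{e_1,\dots,e_m\}$ over $Q$, then for some $j$ it sees $e_j$ over $Q\cup\{e_1,\dots,e_{j-1}\}$.

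The next lemma is deterministic. It controls all inputs $y$, including $y=E$, by examining one support at a time.

**Lemma 4.** *Let $\ell<L$ and $Q\supseteq S_t^\ell$. Let $\mathcal U$ be the set of slots $u$ such that $t$ sees $S_u^\ell$ over $Q$. If $|\mathcal U|<R$, then*

$$S_t^{\ell+1}\subseteq Q\cup\bigcup_{u\in\mathcal U}S_u^\ell .$$

*Proof.* Fix $y\subseteq E$. The state $\sigma_t^\ell(y)$ is determined by $y\cap Q$. If it is inactive, so is the next state. Otherwise fix a head. Its order is determined by $y\cap Q$. Let $\mathcal L$ be its list on the input $y\cap Q$.

Take $u\notin\mathcal U$. On the input $y\cap(Q\cup S_u^\ell)$, the list is still $\mathcal L$, and $u$ has the state $\sigma_u^\ell(y)$. So either $u$ has an entry in $\mathcal L$ and this entry is $\sigma_u^\ell(y)$, or $\sigma_u^\ell(y)$ is ranked after all of $\mathcal L$.

Since $|\mathcal U|<R$, some entry of $\mathcal L$ belongs to a slot outside $\mathcal U$. The first such entry is therefore the best state on input $y$ among all slots outside $\mathcal U$, and it is determined by $y\cap Q$. The head selects the best of this entry and the states $\sigma_u^\ell(y)$ for $u\in\mathcal U$. ∎

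**Definition 6.** Let $S\ne\emptyset$ and $Q$ be disjoint subsets of $E$. We call $S$ *$D$-hidden over $Q$* if each nonempty $y\subseteq S$ has a seed $i(y)$, determined by $\varphi$, such that:

- **(H1)** w.h.p. $x_{i(y)}=0$, and turning this seed on changes $G(x)$ into $G(x)\cup\varphi(y)$;
- **(H2)** $\Pr\big[i(y)=j\ \big|\ \varphi|_{V(Q)}\big]\le q_j/D$ for every seed $j$.

We say *loose* for $n^\delta$-hidden and *remote* for $(n/\log n)$-hidden. For large $n$, a remote set is loose.

**Lemma 5.** *For every planting scheme there is $R=n^{o(1)}$ such that w.h.p. the following hold.*

- **(G1)** *Fewer than $R$ slots have, at some layer $\ell<L$, a support that is remote over $\emptyset$.*
- **(G2)** *Suppose $S$ is loose over $Q$, $S'$ is loose over some $Q'\supseteq Q\cup S$, and at least one of the two is remote. Then no slot sees both $S$ over $Q$ and $S'$ over $Q'$.*
- **(G3)** *If $S$ is loose over $Q$, then* `[graph]` *does not see $S$ over $Q$.*

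*Proof.* Let $S$ be $D$-hidden over $Q$, with $D\le n$. Let $\mathcal T$ be a set of slots determined by $x$ and $\varphi|_{V(Q)}$. We claim that, for any $R=n^{o(1)}$, w.h.p.

$$\#\{t\in\mathcal T: t\text{ sees }S\text{ over }Q\}\le|\mathcal T|\,\beta_R\log n/D.\tag{1}$$

Fix $z\subseteq Q$ and a nonempty $y\subseteq S$. Condition on $\varphi|_{V(Q)}$, and then on an $x$ that satisfies the conclusion of Lemma 3 for $F=\varphi(z)$. This fixes $\mathcal T$. Since $x$ and $\varphi$ are independent, (H2) still applies. So for each view, the probability that seed $i(y)$ is off and that turning it on changes the view is at most $\beta_R/D$. By Markov's inequality, w.h.p. this happens for at most $|\mathcal T|\beta_R\sqrt{\log n}/D$ slots of $\mathcal T$. By (H1), w.h.p. turning the seed on changes $G[z]$ into $G[z\cup y]$. Summing over the $O(1)$ choices of $z$ and $y$ proves (1).

Now let $\mathcal T$ be the set of slots active in $G[Q]$, which w.h.p. has size $O(N)$. Any other slot that sees $S$ over $Q$ is one of the $O(1)$ edge slots of $\varphi(S)$. Hence w.h.p.

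$$\#\{t: t\text{ sees }S\text{ over }Q\}=O(N\beta_R\log n/D).\tag{2}$$

There are only $O(1)$ choices of sets $S,Q,S',Q'$, so we may treat each choice separately.

For (G1), note that supports do not depend on $R$. By (F1) and (2), applied to $1$-views, the number of slots in question is $O(N\beta_1\log^2n/n)$. We therefore set $R=\lceil N\beta_1\log^3n/n\rceil=n^{o(1)}$.

For (G2), let $D$ and $D'$ be the two hiding parameters, so that $DD'\ge n^{1+\delta}/\log n$. Let $\mathcal T$ be the set of slots that see $S$ over $Q$. It is determined by $x$ and $\varphi|_{V(Q')}$, and by (2) it has size at most $n^{1+o(1)}/D$. By (1), at most $n^{1+o(1)}/(DD')<1$ of its members see $S'$ over $Q'$.

For (G3), apply (1) to the single slot `[graph]`. ∎

In each case below we fix this $R$ and assume (G1)–(G3). It suffices to show:

> $(\ast)$ The slot `[graph]` sees none of the supports $S_u^\ell$, $\ell<L$, over $\emptyset$.

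Indeed, its support at layer $0$ is empty. Under $(\ast)$, Lemma 4 with $Q=\emptyset$ keeps this support empty through layer $L$. The outputs on $G[\emptyset]$ and $G[E]$ are then equal.

Each background below contains a fixed copy of $C$, disjoint from the classes. The remaining nodes outside the classes are isolated and have the label of some node of $A$. We define $G_0$ and $G_1$ by $G[\emptyset]=C\sqcup G_0$ and $G[E]=C\sqcup G_1$. All edges outside $C$ will join the classes of adjacent nodes of $A$, so both graphs map to $A$. Edges of $A$ outside $E$ will be present between all pairs of nodes in their classes, so $G_1$ contains the copy $\varphi(A)$.

#### A.2.4 Case (a): large diameter

Let $E$ contain all edges of $A$, and let $\delta=1/2$. Give every class size $M=\lfloor n/(2|V(A)|)\rfloor$, and put $\nu=n/\log n$. There is a seed $(y,\psi)$ for each nonempty proper subset $y\subset E$ and each placement $\psi$ of the nodes of $V(y)$ in their classes. It is on with probability $\nu M^{-|V(y)|}$.

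The background contains the edges $\psi(y)$ of each seed that is on and shares no node with another seed that is on. This rule has constant depth and polynomial size. Every component of $G_0$ is isomorphic to a proper subgraph of $A$, so there are $O(n)$ edges.

The expected number of seeds that are on is $O(\nu)=o(M)$. Hence w.h.p. none of them shares a node with $\varphi(A)$. Taking $i(y)=(y,\varphi|_{V(y)})$, we see that a nonempty proper subset $S\subset E$ is remote over $Q$ whenever $V(S)\cap V(Q)=\emptyset$.

We claim that, for $\ell\le L$, any two nodes of $V(S_t^\ell)$ are within distance $3^\ell$ in $A$. This holds at layer $0$. Suppose it holds at layer $\ell<L$. Every nonempty support is then a proper subset of $E$, and so is remote over $\emptyset$. By (G1), Lemma 4 applies with $Q=S_t^\ell$.

- If $Q\ne\emptyset$, then by (F1) and (G2), every support that $t$ sees over $Q$ shares a node with $Q$.
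- If $Q=\emptyset$, then by (F2) and (G2), any two supports that $t$ sees over $\emptyset$ share a node.

In both cases, any two nodes of the union in Lemma 4 are within distance $3^{\ell+1}$. This proves the claim. All nonempty supports are therefore remote over $\emptyset$, and (G3) gives $(\ast)$.

#### A.2.5 Case (b): cycles

Let $E$ contain all edges of $A$, and let $\delta=1/(2g)$. Put

$$\Delta=n^\delta,\qquad M=\lceil n/\Delta\rceil,\qquad q=\Delta/M.\tag{3}$$

Every class has size $M$. For each edge $ab$ of $A$, each pair in $V_a\times V_b$ is a seed of probability $q$. The seeds that are on form a graph, which w.h.p. has $O(M\Delta)=O(n)$ edges. The background is obtained by deleting every edge that lies on a cycle of length at most $g$ in this graph. This rule has constant depth and polynomial size.

For $e\in E$, let $i(e)$ be the seed $\varphi(e)$. Before deletion, the expected number of paths of length less than $g$ between the ends of $\varphi(e)$ is

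$$\sum_{j=1}^{g-1}O(M^{j-1}q^j)=O(\Delta^g/n)=o(1).$$

So w.h.p. this seed is off and turning it on creates no short cycle, which gives (H1).

If an end of $e$ lies outside $V(Q)$, the probability in (H2) is at most $1/M=q/\Delta$, so $e$ is loose over $Q$. If both ends do, it is at most $1/M^2\le q/n$, so $e$ is remote over $Q$. In particular, every edge is remote over $\emptyset$ and loose over any other single edge.

We claim that every support has at most one edge. Suppose this holds at layer $\ell<L$. By (G1), Lemma 4 applies with $Q=S_t^\ell$. If $Q=\{e\}$, then by (F1) and (G2), $t$ sees no other edge over $Q$. If $Q=\emptyset$, then by (F2) and (G2), $t$ sees at most one edge over $Q$. This proves the claim, and (G3) gives $(\ast)$.

#### A.2.6 Case (c): paths

Let $k=2L+1$. Choose a path $a_0,\dots,a_k$ in $A$, and let $E$ consist of its edges $e_j=a_{j-1}a_j$. Use (3) with $\delta=1/(2k+2)$. The classes of the *inner* nodes $a_1,\dots,a_{k-1}$ have size $M$, and all other classes have size one.

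For each edge in $E$, every pair between the two classes is a seed of probability $q$, and is an edge of the background when it is on. For each other edge of $A$, all pairs between the two classes are always present. One of these two classes has size one because $A$ is a tree. Hence w.h.p. there are $O(n)$ edges.

Suppose $A\to G_0$. Since $A$ is a core, the composite $A\to G_0\to A$ is an automorphism. Composing with its inverse gives a homomorphism that sends each $a$ into $V_a$. Thus $G_0$ has a path through $V_{a_0},\dots,V_{a_k}$ in order. The expected number of such paths is $M^{k-1}q^k\le\Delta^{k+1}/n=o(1)$. So w.h.p. $A$ does not map to $G_0$.

Again let $i(e)=\varphi(e)$. Condition (H1) holds because $q=o(1)$. As in case (b), an edge is loose over $Q$ if one of its ends is an inner node outside $V(Q)$, and remote if both are. For $0\le\ell<L$, let

$$P_\ell=\{e_1,\dots,e_{\ell+1}\}\cup\{e_{k-\ell},\dots,e_k\}.$$

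The two parts have no common node, since $k=2L+1$. List their edges from the ends of the path inward, so that each edge introduces a new inner node. Then (F3) gives:

> $(\dagger)$ Suppose $V(Q)\cap V(P_\ell)=\emptyset$ and $t$ sees $P_\ell$ over $Q$. Then there are $e\in P_\ell$ and $Q'$ with $Q\subseteq Q'\subseteq Q\cup P_\ell$ such that $e$ is loose over $Q'$ and $t$ sees $e$ over $Q'$.

We claim that, for $\ell<L$, every support at layer $\ell$ is a subset of $P_\ell$ or a single edge. This holds at layer $0$. Suppose it holds at layer $\ell\le L-2$, and write $P=P_\ell$ and $P^+=P_{\ell+1}$.

Every edge outside $P$ is remote over $\emptyset$. So by (G1), fewer than $R$ slots have a layer-$\ell$ support not contained in $P$. Call an edge *far* if it lies outside $P^+$. A far edge shares no node with $P$. Fix a slot $t$.

*Case 1: $t$ sees a far edge $e$ over $\emptyset$.* Take $Q=\{e\}$. Every other edge outside $P$ is loose over $Q$. By (G2) and $(\dagger)$, $t$ sees neither such an edge nor $P$ over $Q$. By (F1) and (F2), this forces $S_t^\ell\subseteq\{e\}$. It also gives $\mathcal U=\emptyset$ in Lemma 4. Hence $S_t^{\ell+1}\subseteq\{e\}$.

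*Case 2: $S_t^\ell=\emptyset$, and $t$ sees neither a far edge nor $P$ over $\emptyset$.* Take $Q=\emptyset$. Every layer-$\ell$ support that $t$ sees over $Q$ is a single edge of $P^+\setminus P$. So $|\mathcal U|<R$, and Lemma 4 gives $S_t^{\ell+1}\subseteq P^+$.

*Case 3: neither of the above.* By (F1), $S_t^\ell$ is not a far edge. Take $Q=P\cup S_t^\ell\subseteq P^+$. There are two possibilities.

- $S_t^\ell=\{e'\}$ with $e'\in P^+\setminus P$. Then $t$ sees the remote edge $e'$ over $\emptyset$, and every far edge is loose over $Q$.
- $S_t^\ell\subseteq P$ and $t$ sees $P$ over $\emptyset$. By $(\dagger)$, $t$ sees a loose edge of $P$ over a subset of $P$, and every far edge is remote over $Q=P$.

In both, (G2) shows that $t$ sees no far edge over $Q$. It sees no subset of $P$ over $Q$, because $P\subseteq Q$. As in Case 2, Lemma 4 gives $S_t^{\ell+1}\subseteq P^+$.

This proves the claim. Every single edge is loose over $\emptyset$. So by (G3) and $(\dagger)$, `[graph]` sees neither a single edge nor any $P_\ell$ over $\emptyset$. This gives $(\ast)$ and completes the proof of Lemma 1. ∎

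### A.3 Proof of Theorem 1 (Section 3.3)

Suppose two random graphs are $L$-indistinguishable, and $f$ takes a fixed value w.h.p. on each. These two values must agree. Otherwise the family would be correct on both graphs, and its outputs would differ by at least $2$, with probability at least $1/3-o(1)$. We use this observation three times. Put $\rho=3^L$.

**Step 1: $f$ is local.** Let $\mathrm{Loc}(G)$ be the disjoint union of all connected subgraphs of $G$ whose own diameter is at most $\rho$. We show that $f(G)=f(\mathrm{Loc}(G))$.

Starting from $\mathrm{Loc}(G)$, add disjoint copies of the remaining connected subgraphs of $G$, in order of increasing number of nodes plus edges. Let $C$ be the current graph and $A$ the next subgraph. Every proper subgraph of $A$ maps to $C$, since its components are already present. In Lemma 1(a) we therefore have $C\sqcup G_0\equiv C$ and $C\sqcup G_1\equiv C\sqcup A$. So adding $A$ does not change $f$. The final graph is equivalent to $G$.

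**Step 2: $f(G)=f(U_\rho(G))$.** Apply Lemma 1(b) with $A=G$, $C=U_\rho(G)$ and $g=2\rho+1$. Then $C\sqcup G_1\equiv G$.

The graph $C\sqcup G_0$ maps to $G$ and has no cycle of length at most $2\rho+1$. Its connected subgraphs of diameter at most $\rho$ are therefore trees that map to $G$, and they include the components of $C$. Thus $\mathrm{Loc}(C\sqcup G_0)\equiv C$. By Step 1, $f(C\sqcup G_0)=f(C)$, and hence $f(G)=f(C)$.

**Step 3: $f(G)=f(U_{2L}(G))$.** Consider the finite partial order of core trees of diameter at most $\rho$. Let $I$ be the set of those that map to $G$, and let $I_0\subseteq I$ be the set of those that map to $U_{2L}(G)$. Both sets are nonempty and downward closed. Their disjoint unions are equivalent to $U_\rho(G)$ and $U_{2L}(G)$, respectively.

Start with $J=I$, and repeatedly remove a maximal element $A$ of $J\setminus I_0$. Since $I_0$ is downward closed, $A$ is maximal in $J$, so $J$ stays downward closed. The diameter of $A$ exceeds $2L$, because otherwise $A\in I_0$.

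Apply Lemma 1(c), with $C$ the disjoint union of $J\setminus\{A\}$. Then $C\sqcup G_1\equiv C\sqcup A$. A tree in our partial order that maps to $G_0$ also maps to $A$, so it lies in $J$. W.h.p. $A$ itself does not map to $G_0$, and then $U_\rho(C\sqcup G_0)=C$. By Step 2, w.h.p. $f(C\sqcup G_0)=f(C)$. It follows that $f(C\sqcup A)=f(C)$.

No removal changes $f$, so $f(G)=f(U_\rho(G))=f(U_{2L}(G))$. ∎

### A.4 Proof of Theorem 2 (Section 3.3)

A tree has diameter at most $2r$ exactly when it can be rooted with depth at most $r$. A rooted tree maps to $G$ with its root at $v$ exactly when the root has the label of $v$ and each child subtree maps to some neighbor of $v$ across an edge with the required label. By induction, $c^r(v)$ determines which rooted trees of depth at most $r$ map to $v$. So the multiset of colors determines $U_{2r}(G)$, which proves the "if" direction.

**From message passing to trees.** Suppose $f$ is computed by $r$ rounds. Orient the edges of $G$. Free groups are residually finite, so there is a finite group $\Gamma$ with an element $\pi_e$ for each edge $e$ such that no nonempty reduced word of length at most $2r+1$ in these elements is trivial. Define $\tilde G$ on $V(G)\times\Gamma$ by joining $(u,\pi)$ to $(v,\pi\pi_e)$ for each oriented edge $e=(u,v)$, keeping all labels.

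This cover of $G$ has no cycle of length at most $2r+1$. It has the same multiset of colors as $|\Gamma|$ disjoint copies of $G$. Hence $f(\tilde G)=f(G)$.

Let $A$ be a connected subgraph of $\tilde G$ that is not a tree of diameter at most $2r$. For each node $v$ of $A$, some node is at distance more than $r$ from $v$ in $A$, by Appendix A.1. So some edge $e_v$ has both ends at distance at least $r$ from $v$. For any set $S$ of edges, the color $c^r(v)$ in the spanning subgraph $A-S$ does not depend on whether $e_v\in S$. Consequently the graphs

$$A_{\rm even}=\bigsqcup_{|S|\text{ even}}(A-S)\qquad\text{and}\qquad A_{\rm odd}=\bigsqcup_{|S|\text{ odd}}(A-S)$$

have the same multiset of colors. If every proper subgraph of $A$ maps to $C$, then

$$f(C\sqcup A)=f(C\sqcup A_{\rm even})=f(C\sqcup A_{\rm odd})=f(C).$$

Adding subgraphs in order of size, as in Step 1 above, shows that $f(\tilde G)=f(T)$, where $T$ is the disjoint union of the subtrees of $\tilde G$ of diameter at most $2r$.

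Each of these subtrees maps to $G$, so $T\to U_{2r}(G)$. Conversely, a homomorphism from a rooted tree of depth at most $r$ to $G$ lifts to $\tilde G$. Its image has all nodes within distance $r$ of one node, so it is one of these subtrees. Thus $T\equiv U_{2r}(G)$, and $f(G)=f(U_{2r}(G))$.

**From trees to TokenGT.** As in the analysis of [16], we omit layer normalization. Write the token of node $v$ as $(v,v)$. Token $(u,v)$ holds $\mathbf P_u$, $\mathbf P_v$ and $O(1)$ further coordinates. These initially encode its type and label as a one-hot vector, and are otherwise zero. The token `[graph]` has zero identifiers.

For a Boolean coordinate $\chi$, consider a head whose value is $\chi$ and whose logit from query $(u,v)$ to key $(u',v')$ is

$$\lambda\big(2\langle\mathbf P_v,\mathbf P_{u'}\rangle+\chi(u',v')\big).$$

Keys with $u'=v$ exist and have logit $2\lambda$ or $3\lambda$. All other keys have logit at most $\lambda$. So the output is within $O(n^2e^{-\lambda})$ of the disjunction of $\chi$ over the tokens whose first node is $v$. At `[graph]`, it is equally close to the disjunction over all tokens.

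A suitable $\lambda=O(\log n)$ makes this error smaller than any given constant. A ReLU network with one hidden layer can then compute any Boolean function of these outputs and the stored bits exactly, using one clipped linear function for each satisfying assignment. Each head and each MLP writes to fresh coordinates, so the residual connections do not interfere.

In layer $1$, let $\chi$ range over the indicators of node tokens with each label. Every token $(u,v)$ learns the label of $v$. Suppose that after layer $j+1$, every token $(u,v)$ knows which rooted trees of depth at most $j$ map to $v$. This takes $O(1)$ bits, by Appendix A.1. In the next layer, use one head for each edge label and each such tree, with $\chi(v,w)$ indicating an edge token with that label for which the tree maps to $w$. The preceding MLP prepares these bits. The recursion at the start of this proof then gives the trees of depth at most $j+1$.

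After layer $r+1$, each node token knows which rooted trees of depth at most $r$ map to it. In layer $r+2$, `[graph]` takes the disjunction of each of these bits over the node tokens. This determines $U_{2r}(G)$, and the last MLP outputs $f(U_{2r}(G))=f(G)$. All matrices have operator norm $O(\log n)$, and none depends on the choice of $\mathbf P$. ∎

### A.5 Proofs of Corollaries 1 and 2 (Section 3.3)

*Proof of Corollary 1.* The two inequalities follow from Theorems 1 and 2. If the last statement failed, there would be sizes $n_1<n_2<\cdots$ at which $f$ is computed with $L$ layers, $\Lambda\le n_j^{1/j}$ and $N\le n_j^{1+1/j}$. These models would form a moderate family, contradicting $L<\mathrm{rounds}(f)$. ∎

*Proof of Corollary 2.* The properties in parts 1 and 2 are homomorphism-invariant.

For part 1, let $G$ be a path with $k$ edges whose ends are its only source and its only target. If $2L<k$, no tree of diameter at most $2L$ that maps to $G$ contains both a source and a target. So $G$ and $U_{2L}(G)$ have different answers, and Theorem 1 gives the lower bound. The property is determined by the paths with at most $k$ edges that map to the input. Theorem 2 with $r=\lceil k/2\rceil$ therefore gives the upper bound.

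For part 2, the same paths rule out every fixed depth for connectivity. For colorability, $K_{c+1}$ is not $c$-colorable, while the forest $U_{2L}(K_{c+1})$ is.

For part 3, suppose $A$ has a cycle. Apply Lemma 1(b) with $g=|V(A)|$ and with $C$ a single node. Exactly one of the two indistinguishable graphs contains $A$, so no moderate family decides containment.

If $A$ is a forest, we use color coding [2]. Let the embedding give each node $m$ independent uniform colors from $V(A)$. Over the enlarged label alphabet, consider the following property: for some $j\le m$, there is a homomorphism from $A$ that sends each node $a$ to a node whose $j$-th color is $a$. This property is homomorphism-invariant and is determined by trees of bounded diameter, so Theorem 2 computes it. Such a homomorphism is injective, so it exists only if the graph contains $A$. If the graph does contain $A$, it exists with probability at least $1-(1-|V(A)|^{-|V(A)|})^m$, which is at least $2/3$ for a large enough constant $m$. ∎
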